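\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[square,authoryear]{natbib}

\DeclareMathOperator{\CS}{CS}
\DeclareMathOperator{\PS}{PS}
\DeclareMathOperator{\TS}{TS}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The Best Consumer-Monotone Range Cap for Personalized Pricing under $\alpha$-Regular Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopoly that knows each consumer's willingness to pay can be regulated by limiting the range of its prices. Xu et al.\ (2022) showed that tightening a cap on the price difference raises consumer surplus under monotone hazard rate (MHR) demand, and that a cap on the price ratio does so under strongly regular demand. We find the best instrument with this monotonicity property. We consider all nested families of constraints on the lowest and highest price that start from uniform pricing, and $\alpha$-regular demand with finite mean, $0\le\alpha\le2$. These classes run from regular ($\alpha=0$) through MHR ($\alpha=1$) to concave demand ($\alpha=2$). With a known constant marginal cost, we construct for each $\alpha$ one explicit instrument under which tightening never hurts consumers. In every market of the class, it matches the consumer surplus of any other instrument with that guarantee at weakly higher profit. It is the ratio cap for $\alpha=0$ and a cap on the difference of squared prices for $\alpha=2$. Under MHR demand it strictly improves on every positive difference cap that leaves consumers some surplus, by a profit factor whose supremum is $e-1$. For $\alpha\ge1$ monotonicity and the improvement over the difference cap hold without knowledge of the cost. For $\alpha<1$, no instrument that departs gradually from uniform pricing is monotone over an interval of costs.
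\end{abstract}

\section{Introduction}

Detailed consumer data lets a seller approach perfect price discrimination, which serves the market efficiently and leaves buyers nothing. A regulator who wishes to return some surplus to buyers seldom knows the demand curve. Limits on how far apart prices may be suit such a regulator. They are easy to audit, and they never push the seller below the profit of its best uniform price.

\citet{xu2022} studied two such limits. Write $l$ and $u$ for the lowest and highest price, measured from marginal cost. The $\epsilon$-difference cap requires $u-l\le\epsilon$, and the $\gamma$-ratio cap requires $u\le\gamma l$. Their main theorems say that tightening raises consumer surplus and lowers total surplus, for the difference cap under MHR demand and for the ratio cap under strongly regular demand. They also prove that at equal consumer surplus the difference cap is the more efficient of the two. The loss of efficiency can still be large. With exponential demand, a tight cap of either kind destroys about $26\%$ of the available surplus.

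In this paper we ask how much of this loss is the price of the monotonicity guarantee, and how much comes from the shape of the cap. We keep the same model, in which the monopoly observes all values and has constant marginal cost, and we let the regulator impose any closed constraint on $(l,u)$. An \emph{instrument} is a nested family of such constraints whose strictest member is uniform pricing. It is \emph{consumer-monotone} on a class of markets if tightening it never lowers consumer surplus in any of them. We work with $\alpha$-regular demand of finite mean, $0\le\alpha\le2$, and normalize a known cost to zero.

One might expect different consumer-monotone instruments to be best in different markets. We show that a single instrument $K^\alpha$ is best in all markets of the class at once. Its constraints are bounded by the solutions of $\mathrm{d}u/\mathrm{d}l=\sigma_\alpha(l/u)$, for an explicit function $\sigma_\alpha$. Table~\ref{tab:caps} lists the main cases.

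\begin{table}[h]
\centering
\caption{The best consumer-monotone instrument at zero cost. The last column is the supremum, over the class, of its profit relative to the earlier cap at equal consumer surplus.}
\label{tab:caps}
\begin{tabular}{llll}
\toprule
Demand class & Slope $\sigma_\alpha(z)$ & Earlier cap & Largest profit factor\\
\midrule
Regular, $\alpha=0$ & $1/z$ (the ratio cap) & ratio & $1$\\
$\alpha=1/2$ & $8z/(1+z)^3$ & ratio & $2$\\
MHR, $\alpha=1$ & $ze^{1-z}$ & difference & $e-1$\\
Concave, $\alpha=2$ & $z$ (the cap $u^2-l^2\le t^2$) & difference & $3/2$\\
\bottomrule
\end{tabular}
\end{table}

In the setting just described, our results are as follows.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item The instrument $K^\alpha$ is consumer-monotone (Theorem~\ref{thm:mono}). Any outcome of any other consumer-monotone instrument is matched by $K^\alpha$ with the same consumer surplus and weakly higher profit (Theorem~\ref{thm:opt}). The competitor need not be smooth, convex or scale invariant.
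\item Apart from uniform pricing and outcomes with zero consumer surplus, $K^\alpha$ strictly improves on the ratio cap when $\alpha>0$ and on the difference cap when $\alpha\ge1$. We determine the largest possible gain (Theorem~\ref{thm:gain}). For exponential and uniform demand, $K^1$ and $K^2$ respectively reach the consumer surplus of uniform pricing with no loss of efficiency.
\item For $\alpha\ge1$, the same instrument is consumer-monotone at every marginal cost, so it uses no more information than the difference cap. For $\alpha<1$, no instrument that departs gradually from uniform pricing is consumer-monotone over an interval of costs (Theorem~\ref{thm:cost}).
\end{enumerate}

\section{Related works}

\paragraph{Caps on personalized prices}
The closest work is \citet{xu2022}, from which we take the model and the description of the seller's strategy by its two extreme prices. For $\alpha=0$, our monotonicity theorem is their result on the ratio cap \citep[Theorems 4.6 and 4.8]{xu2022} with weaker smoothness assumptions, and what is new in that case is optimality. They rank two instruments against each other \citep[Theorem 4.9]{xu2022}, whereas we optimize over all consumer-monotone ones. Fairness constraints between consumer groups are studied by \citet{kallus2021} and \citet{cohen2022}, and under competition by \citet{yang2024}. \citet{munagala2024} add a fixed price interval to the segmentation model of \citet{bergemann2015} and characterize the attainable surpluses.

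\paragraph{Regulation of relative prices}
Following welfare along a gradually relaxed constraint on price differences is a classical method for third-degree discrimination \citep{schmalensee1981,aguirre2010}. \citet{vickers2020} gives a direct welfare analysis of relative price regulation, and \citet{cowan2018} studies uniform margins. These papers evaluate constraints of a given form. Prior-free monopoly regulation with transfers is studied through regret by \citet{guo2019} and through dominance by \citet{mishra2025}. Our comparison is also one of dominance, but there are no transfers and the object being designed is the shape of the cap.

\paragraph{Demand classes}
The classes we use are the $\alpha$-strongly regular distributions of \citet{cole2014}, with $\alpha$ allowed to exceed one. They interpolate between regularity \citep{myerson1981} and MHR. Their connection with generalized concavity is known, as is the technique of comparing hazard rates with a generalized Pareto distribution \citep{ewerhart2013,cole2014,schweizer2019}. We use both, and include the short arguments we need.

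\section{Preliminaries}

\subsection{Notations}

A \emph{market} $(F,c)$ consists of a distribution $F$ of willingness to pay and a marginal cost $c$. Throughout, $F$ has support $[0,U]$ with $U\le\infty$, a finite mean, and a density $f$ that is positive and continuous on $(0,U)$. The cost satisfies $0\le c<U$. We write $S=1-F$, $h=f/S$ and $w(v)=v-1/h(v)$. The monopoly observes each value $v$ and quotes a price, which is accepted if it is at most $v$.

A \emph{range} is a pair $(l,u)$ with $0\le l\le u\le\infty$ and $l<\infty$.

\begin{definition}[Caps and instruments]
A \emph{cap} is a closed set $K$ of ranges that contains every $(p,p)$ and contains $(l',u')$ whenever $(l,u)\in K$ and $l\le l'\le u'\le u$. A pricing strategy complies with $K$ if all its prices lie in $[l,u]$ for some $(l,u)\in K$. An \emph{instrument} is a family of caps $(K_t)_{t\in[0,\infty]}$, increasing in $t$, with $K_0=\{(p,p):p\ge0\}$. It is \emph{gradual} if $\bigcap_{t>0}K_t=K_0$ and, for all $t>0$ and $p>0$, the cap $K_t$ contains $(p,u)$ for some $u>p$.
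\end{definition}

The difference caps $\{u-l\le t\}$ and the ratio caps $\{u\le(1+t)l\}$ form gradual instruments.

The monopoly gains nothing from prices below $c$ or above $U$. We therefore consider only ranges with $c\le l\le u\le U$ when discussing a market. Within such a range it charges $\min\{\max\{v,l\},u\}$, and producer, consumer and total surplus are
\[
\PS(l,u)=(l-c)S(l)+\int_l^uS(v)\dd v,\qquad
\CS(u)=\int_u^US(v)\dd v,\qquad
\TS(l)=\int_l^U(v-c)f(v)\dd v .
\]
Thus $\CS$ is strictly decreasing in $u$, $\TS$ is strictly decreasing in $l$, and
\begin{equation}\label{eq:diff}
\PS(l',u')-\PS(l,u)=\int_u^{u'}S(v)\dd v-\int_l^{l'}(v-c)f(v)\dd v .
\end{equation}
An \emph{optimal range} under $K$ maximizes $\PS$ over $K$. One exists, because $K$ is closed, $\PS$ is continuous, and $\PS(l,u)\le\TS(l)\to0$ as $l\to U$.

\begin{definition}[Consumer-monotone]
An instrument is \emph{consumer-monotone} on a set of markets if, in each of them, one can select an optimal range for every $t$ so that consumer surplus is non-increasing in $t$.
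\end{definition}

\subsection{Assumptions on willingness to pay}

\begin{definition}[$\alpha$-regular distribution]
For $\alpha\in[0,2]$, the class $\cF_\alpha$ consists of those $F$ for which $w$ is strictly increasing and $w(v)-\alpha v$ is non-decreasing on $(0,U)$.
\end{definition}

The classes shrink as $\alpha$ grows. The class $\cF_0$ contains the strongly regular distributions of \citet{xu2022} with finite mean, $\cF_1$ is the MHR class, and $\cF_2$ is the class with concave demand $S$.

For $F\in\cF_0$, the uniform profit $(v-c)S(v)$ has derivative $f(v)(c-w(v))$ and tends to zero at $c$ and at $U$. So there is a unique \emph{monopoly price} $p^*\in(c,U)$, with $w(p^*)=c$. For $v\in(c,U)$, the sign of $(v-c)h(v)-1$ is the sign of $v-p^*$. We also use the following known fact.

\begin{proposition}\label{prop:shape}
If $F\in\cF_\alpha$, then $q=hS^{\alpha-1}$ is non-decreasing, and it is strictly increasing if $w(v)-\alpha v$ is. In particular, $f=qS^{2-\alpha}$ has a finite limit at $0$.
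\end{proposition}

If $V\sim F\in\cF_\alpha$, the law of $V-c$ given $V\ge c$ is again in $\cF_\alpha$. Hence a known cost can be normalized to zero by measuring prices from it. For $\alpha\ge1$ we shall not need this normalization. We treat both situations together through the set of markets
\[
\cM_\alpha=\{(F,c):\ F\in\cF_\alpha,\ \text{and } c=0\text{ if }\alpha<1\}.
\]

\section{The optimal instrument and its impacts on social welfare}

We first define the instrument and show that it induces a unique outcome. We then prove monotonicity and optimality, measure the gain over the two earlier caps, and settle when the cost must be known. The proofs are in Appendix~\ref{app}.

\subsection{Proposed policy instrument}

For $0<z\le1$ define
\begin{equation}\label{eq:sigma}
m_\alpha(z)=z+\alpha(1-z),\qquad
\sigma_\alpha(z)=\frac{z}{m_\alpha(z)}\exp\left(\int_z^1\frac{\mathrm{d}y}{m_\alpha(y)}\right),
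\end{equation}
and put $\sigma_\alpha(0)=0$ when $\alpha>0$. Then $\sigma_\alpha(1)=1$, and $\sigma_\alpha(z)$ is strictly decreasing in $\alpha$ for $0<z<1$. For such $z$ we therefore have $\sigma_\alpha(z)<\sigma_0(z)=1/z$ if $\alpha>0$, and $\sigma_\alpha(z)\le ze^{1-z}<1$ if $\alpha\ge1$. Differentiation gives
\begin{equation}\label{eq:elast}
\frac{z\sigma_\alpha'(z)}{\sigma_\alpha(z)}=1-(2-\alpha)\frac{z}{m_\alpha(z)} .
\end{equation}

\begin{definition}[The instrument $K^\alpha$]
For $l<u<\infty$, let $N_0(l,u)=u/l-1$ and
\[
N_\alpha(l,u)=u\exp\left(-\int_0^{l/u}\frac{\sigma_\alpha(y)}{1-y\sigma_\alpha(y)}\dd y\right)\qquad(0<\alpha\le2).
\]
Set $N_\alpha(p,p)=0$ and $N_\alpha(l,\infty)=\infty$. The caps are $K^\alpha_t=\{(l,u):N_\alpha(l,u)\le t\}$.
\end{definition}

For example, $N_2(l,u)=\sqrt{u^2-l^2}$. The definition involves neither $F$ nor $c$.

\begin{proposition}\label{prop:cap}
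$K^\alpha$ is a gradual instrument. For finite $t$ we have $K^\alpha_t=\{u\le\psi_t(l)\}$, where $\psi_t$ is continuous, strictly increasing and unbounded on $[0,\infty)$, and
\[
\psi_t'(l)=\sigma_\alpha\bigl(l/\psi_t(l)\bigr)\qquad(l>0).
\]
For $l>0$, the value $\psi_t(l)$ increases strictly and continuously from $l$ to $\infty$ as $t$ increases. If $\alpha>0$, then $\psi_t(0)=t$.
\end{proposition}

\begin{remark}
The slope of the boundary is the rise in the top price that the monopoly is granted for raising its bottom price by one unit. It is thus a reward for excluding consumers, and efficiency calls for a small slope. If the slope is too small, some market responds with a top price below $p^*$, and tightening the cap to uniform pricing then hurts consumers. We shall see that $\sigma_\alpha$ is the threshold.
\end{remark}

\subsection{Existence and uniqueness of the optimal pricing strategy}

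\begin{proposition}\label{prop:unique}
Let $\alpha\in[0,2]$ and $(F,c)\in\cM_\alpha$. For every $t\in[0,\infty]$, the optimal range $(l_t,u_t)$ under $K^\alpha_t$ is unique.
\end{proposition}

\subsection{Balancing consumer surplus and producer surplus}

\begin{theorem}\label{thm:mono}
Let $\alpha\in[0,2]$ and $(F,c)\in\cM_\alpha$. Then $l_t$ is non-increasing and $u_t$ is non-decreasing in $t$. Hence consumer surplus is non-increasing in $t$, while producer surplus and total surplus are non-decreasing. Consumer surplus takes every value in $[0,\CS(p^*)]$. If $c>0$, or if $w(v)-\alpha v$ is strictly increasing, it is strictly decreasing as long as it is positive.
\end{theorem}

\begin{remark}
Strictness does need a hypothesis. With exponential demand and zero cost, $K^1$ has an initial phase in which consumer surplus stays at $\CS(p^*)$ while profit grows. See Section~\ref{sec:examples}.
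\end{remark}

\subsection{Optimality among all consumer-monotone instruments}

The following is our main result.

\begin{theorem}\label{thm:opt}
Let $\alpha\in[0,2]$, and let $(K_t)$ be any instrument that is consumer-monotone on the zero-cost markets $\{(F,0):F\in\cF_\alpha\}$. Take any market in $\cM_\alpha$, any $t$, and any optimal range $(l,u)$ under $K_t$. Then there is $t'\in[0,\infty]$ such that the optimal range under $K^\alpha_{t'}$ satisfies
\[
u_{t'}=u\qquad\text{and}\qquad l_{t'}\le l .
\]
Consequently every consumer obtains the same surplus under $K^\alpha_{t'}$ as under $K_t$, and producer surplus and total surplus are at least as large.
\end{theorem}

\begin{remark}
Theorems~\ref{thm:mono} and~\ref{thm:opt} together identify, in each market, the exact frontier of what consumer-monotone instruments can achieve. The matching level $t'$ may depend on the market, but the instrument does not. The proof uses the monotonicity of $(K_t)$ only for distributions with bounded support and a twice continuously differentiable density on $[0,U)$.
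\end{remark}

\subsection{Comparison with the difference and ratio caps}

For $0<\alpha\le2$ let
\[
\Gamma(\alpha)=\frac{\alpha^{\alpha/(\alpha-1)}-1}{\alpha}\quad(\alpha\ne1),\qquad \Gamma(1)=e-1 .
\]

\begin{theorem}\label{thm:gain}
Let $(F,c)\in\cM_\alpha$, and let $(l,u)$ with $u<U$ be an optimal range under either
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the $\epsilon$-difference cap, where $\epsilon>0$ and $1\le\alpha\le2$, or
\item the $\gamma$-ratio cap, where $\gamma>1$, $0<\alpha\le2$ and $c=0$.
\end{enumerate}
Then there is $t$ such that the optimal range under $K^\alpha_t$ has $u_t=u$ and
\[
1<\frac{\PS(l_t,u_t)}{\PS(l,u)}\le\Gamma(\alpha).
\]
In both cases, and for each admissible $\alpha$, the constant $\Gamma(\alpha)$ cannot be lowered.
\end{theorem}

\begin{remark}
The ratio cap is optimal on $\cF_0$ and strictly suboptimal on every $\cF_\alpha$ with $\alpha>0$. Since $\Gamma(\alpha)\sim\ln(1/\alpha)$ as $\alpha\downarrow0$, the loss from using it has no bound that is uniform in $\alpha$. Its optimality on $\cF_0$ is consistent with the ranking of \citet{xu2022}, because the difference cap is not consumer-monotone there.
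\end{remark}

\subsection{The case of an unknown marginal cost}

\begin{theorem}\label{thm:cost}
Let $\alpha\in[0,2]$ and $0\le c_1<c_2$. There is a gradual instrument that is consumer-monotone on all markets $(F,c)$ with $F\in\cF_\alpha$ and $c_1<c<c_2$ if and only if $\alpha\ge1$.
\end{theorem}

\begin{remark}
The difference cap is invariant under translation of prices. If it were consumer-monotone on the zero-cost markets of $\cF_\alpha$, it would be so at every cost. Hence the MHR hypothesis in \citet[Theorem 4.4]{xu2022} cannot be relaxed to any $\alpha<1$.
\end{remark}

\section{Examples}\label{sec:examples}

All figures in this section come from closed forms, with $c=0$.

\subsection{Markets in which the cap loses nothing}

For $0<\alpha\le2$, let $F_\alpha$ be the distribution with $1/h(v)=v+\alpha(1-v)$ wherever this is positive. It belongs to $\cF_\alpha$ and has $p^*=1$. The cases $\alpha=2$, $1$ and $1/2$ give the uniform distribution, the exponential distribution and the power law $S(v)=(1+v)^{-2}$. Up to scale, these are the three distributions simulated by \citet{xu2022}.

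The proof of Theorem~\ref{thm:gain} shows that under $K^\alpha$ the optimal range for $F_\alpha$ is $(0,t)$ whenever $1\le t<U$. So every level of consumer surplus up to $\CS(p^*)$ is attained with the whole market served. As $t$ runs from $0$ to $1$, the top price stays at $1$ and the bottom price falls from $1$ to $0$.

For exponential demand, uniform pricing yields $\CS=\PS=1/e$ and wastes $1-2/e\approx26\%$ of the surplus. The cap $K^1_1$ yields $\CS=1/e$ and $\PS=1-1/e$.

\subsection{A market inside the class}

A regulator who knows only that demand is MHR still gains. Let $F$ be uniform on $[0,1]$ and fix the top price $u\in(1/2,1)$, which fixes consumer surplus. The fraction of surplus lost is $l^2$. The bottom price $l$ equals $\sqrt{u(1-u)}$ under the ratio cap and $1-u$ under the difference cap. By Lemma~\ref{lem:frontier}, it equals $u\max\{0,1-\ln\frac{u}{1-u}\}$ under $K^1$ and $0$ under $K^2$. Table~\ref{tab:uniform} gives the resulting losses.

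\begin{table}[h]
\centering
\caption{Percentage of total surplus lost at equal consumer surplus, for uniform demand.}
\label{tab:uniform}
\begin{tabular}{ccccc}
\toprule
Top price $u$ & Ratio cap & Difference cap & $K^1$ & $K^2$\\
\midrule
0.55 & 24.75 & 20.25 & 19.33 & 0\\
0.60 & 24.00 & 16.00 & 12.72 & 0\\
0.70 & 21.00 & 9.00 & 1.14 & 0\\
0.80 & 16.00 & 4.00 & 0 & 0\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

For a fully informed monopoly and $\alpha$-regular demand with $0\le\alpha\le2$, one range cap is best among all consumer-monotone ones in every market of the class. It is the ratio cap under regularity alone. Under MHR it is a new cap, which beats the difference cap and likewise needs no cost information.

The comparison covers constraints on the lowest and highest price that allow every uniform price. It excludes fixed price ceilings, which can forbid the monopoly price, and rules that restrict prices inside the range. We do not treat a seller who observes values with noise.

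\appendix
\section{Omitted proofs}\label{app}

We drop the subscript $\alpha$ from $\sigma_\alpha$, $m_\alpha$ and $N_\alpha$ when it is fixed.

\subsection{Proof of Proposition~\ref{prop:shape}}

\begin{proof}
The function $k(v)=w(v)-\alpha v$ is continuous and non-decreasing, and $1/h(v)=(1-\alpha)v-k(v)$. The product rule for Stieltjes measures gives
\[
\mathrm{d}\bigl(S^{1-\alpha}/h\bigr)=S^{1-\alpha}\bigl((1-\alpha)\dd v-\mathrm{d}k\bigr)-(1-\alpha)S^{1-\alpha}\dd v=-S^{1-\alpha}\dd k .
\]
So $1/q$ is non-increasing, and it is strictly decreasing if $k$ is strictly increasing.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cap}}

\begin{proof}
For $\alpha=0$ take $\psi_t(l)=(1+t)l$. Let $\alpha>0$, and write $N(l,u)=u\,n(z)$ with $z=l/u$. The function $1-y\sigma(y)$ is positive on $[0,1)$, continuously differentiable on $[0,1]$, and zero at $y=1$. Since $\sigma(1)=1$, the integral defining $n$ diverges at $1$. Hence $n$ decreases continuously from $n(0)=1$ to $n(1)=0$. For $l<u$,
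\[
\partial_uN=\frac{n(z)}{1-z\sigma(z)}>0,\qquad \partial_lN=-\sigma(z)\,\partial_uN .
\]
For fixed $l$, therefore, $N(l,\cdot)$ increases strictly and continuously from $0$ to $\infty$ on $[l,\infty)$. Let $t\mapsto\psi_t(l)$ be its inverse. Then $\psi_0(l)=l$ and $\psi_t(0)=t$. Continuity of $N$ and strict monotonicity in $u$ make $\psi_t$ continuous. For $t>0$ the implicit function theorem gives the stated derivative, which is positive for $l>0$. For $t=0$ the formula holds because $\sigma(1)=1$. The remaining claims follow from these properties.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unique}}

Fix $(F,c)\in\cM_\alpha$. For $c<l\le u<U$ define the continuous function
\[
R(l,u)=\frac{(l-c)f(l)}{S(u)\,\sigma(l/u)} .
\]
It compares the cost and the benefit to the monopoly of moving up the boundary of the cap. Note that $R(u,u)=(u-c)h(u)$. The following lemma shows that $R$ crosses the level $1$ only upwards, in each variable.

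\begin{lemma}\label{lem:cross}
Let $(F,c)\in\cM_\alpha$ and $c<l\le u<U$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $R(l,u)<1$, then $R(\cdot,u)$ is non-decreasing on $(c,l]$. Consequently, $R(l,u)\ge1$ implies $R(l',u)\ge1$ for all $l'\in[l,u]$.
\item If $R(l,u)\ge1$, then $u\ge p^*$, and $R(l',u')>1$ whenever $l\le l'\le u'$ and $u<u'<U$.
\item Suppose that $c>0$ or that $w(v)-\alpha v$ is strictly increasing. If $l<u$ and $R(l,u)=1$, then $R(v,u)<1$ for all $v\in(c,l)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $u$, and put $h_0(v)=1/(v+\alpha(u-v))$ for $0<v\le u$. By \eqref{eq:sigma}, $\sigma(v/u)=vh_0(v)\exp(\int_v^uh_0)$. Hence
\begin{equation}\label{eq:R}
R(v,u)=\frac{v-c}{v}\cdot\frac{h(v)}{h_0(v)}\cdot\exp\left(\int_v^u(h-h_0)\right).
\end{equation}
The function $1/h_0(v)-1/h(v)=\alpha u+w(v)-\alpha v$ is non-decreasing. So if $h(v)\ge h_0(v)$, then $h\ge h_0$ on $[v,u]$, and \eqref{eq:R} gives
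\begin{equation}\label{eq:hbound}
\frac{h(v)}{h_0(v)}\le\frac{v}{v-c}\,R(v,u).
\end{equation}
Now use $f=qS^{2-\alpha}$ and \eqref{eq:elast}. They show that $\log R(v,u)$ is the sum of $\log q(v)$, which is non-decreasing, and a continuously differentiable function of $v$ with derivative
\[
b(v)=\frac{c}{v(v-c)}+(2-\alpha)\bigl(h_0(v)-h(v)\bigr).
\]

We claim that $R(v,u)\le1$ implies $b(v)\ge0$, with strict inequality if $c>0$ and $v<u$. This is clear if $h(v)\le h_0(v)$, because $\alpha\le2$. If $h(v)>h_0(v)$, then \eqref{eq:hbound} forces $c>0$, and so $\alpha\ge1$ by the definition of $\cM_\alpha$. It also gives $h(v)-h_0(v)\le c\,h_0(v)/(v-c)$. Since $2-\alpha\le1$,
\[
b(v)\ge\frac{c}{v-c}\left(\frac1v-h_0(v)\right)\ge0,
\]
and the last inequality is strict for $v<u$. This proves the claim. It follows that $R(\cdot,u)$ is non-decreasing on every interval on which it is at most $1$.

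(a) Suppose $R(l,u)<1$ and $R(v,u)\ge1$ for some $v<l$. Take the largest such $v$. Then $R(v,u)=1$ and $R(\cdot,u)\le1$ on $[v,l]$, so $R(l,u)\ge1$, a contradiction. Thus $R(\cdot,u)<1$ on $(c,l]$, and it is non-decreasing there.

(b) By (a), $(u-c)h(u)=R(u,u)\ge1$, so $u\ge p^*$. Hence $yh(y)\ge(y-c)h(y)>1$ for $y\in(u,U)$. For such $y$ and $c<x\le y$, equation \eqref{eq:elast} with $z=x/y$ gives
\[
y\,\partial_y\log R(x,y)=yh(y)+1-(2-\alpha)\frac{z}{m(z)}>0,
\]
because $z\le m(z)$ and $2-\alpha\le2$. If $l'\le u$, we obtain $R(l',u')>R(l',u)\ge1$. If $l'>u$, we obtain $R(l',u')\ge R(l',l')>1$.

(c) By (a), it suffices to show that $R(\cdot,u)$ is strictly increasing near $l$. If $c>0$, this follows from $b(l)>0$ and the continuity of $b$. Otherwise $c=0$ and $w(v)-\alpha v$ is strictly increasing. If $h(l)\ge h_0(l)$, then $h>h_0$ on $(l,u]$, and \eqref{eq:R} would give $R(l,u)>1$. So $h<h_0$ near $l$, and $b\ge0$ there. By Proposition~\ref{prop:shape}, $q$ is strictly increasing, which finishes the proof.
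\end{proof}

Proposition~\ref{prop:unique} is contained in the next lemma.

\begin{lemma}\label{lem:char}
Let $(F,c)\in\cM_\alpha$. If $t=\infty$ or $\psi_t(c)\ge U$, the unique optimal range under $K_t^\alpha$ is $(c,U)$. Otherwise put $L=\psi_t^{-1}(U)$, with $L=\infty$ if $U=\infty$, and $r_t(x)=R(x,\psi_t(x))$ for $c<x<L$. Then there is $l_t\in[c,L)$ such that
\[
r_t<1\text{ on }(c,l_t),\qquad r_t>1\text{ on }(l_t,L),\qquad r_t(l_t)=1\text{ if }l_t>c,
\]
and $(l_t,\psi_t(l_t))$ is the unique optimal range.
\end{lemma}

\begin{proof}
By \eqref{eq:diff}, $\PS$ is strictly increasing in $u$ and strictly decreasing in $l$. This proves the first statement. In the remaining case it shows that an optimal range has the form $(x,\psi_t(x))$ with $c\le x\le L$. On $(c,L)$, the function $\Phi(x)=\PS(x,\psi_t(x))$ has derivative
\[
\Phi'(x)=S(\psi_t(x))\,\sigma\bigl(x/\psi_t(x)\bigr)\,\bigl(1-r_t(x)\bigr).
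\]
We check that $r_t\ge1$ somewhere. If $t=0$, this happens at $p^*$. If $t>0$ and $U<\infty$, then $c<L<U$ and $r_t(x)\to\infty$ as $x\uparrow L$. If $U=\infty$, then $0<\Phi(x)\le\TS(x)\to0$ as $x\to\infty$, so $\Phi'$ is negative somewhere.

Let $l_t=\inf\{x:r_t(x)\ge1\}$. Since $\psi_t$ is strictly increasing, Lemma~\ref{lem:cross}(b) gives $r_t>1$ on $(l_t,L)$. The other two properties follow from the definition of $l_t$ and continuity. So $\Phi$ increases strictly up to $l_t$ and decreases strictly afterwards.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mono}}

We first describe the ranges that $K^\alpha$ attains.

\begin{lemma}\label{lem:frontier}
Let $(F,c)\in\cM_\alpha$ and $p^*\le u<U$, and put
\[
\lambda(u)=\inf\{v\in(c,u]:R(v,u)\ge1\}.
\]
Then $(\lambda(u),u)$ is the optimal range under $K^\alpha_t$ for some finite $t$.
\end{lemma}

\begin{proof}
The set contains $u$, so it is not empty. Write $\lambda=\lambda(u)$. If $\lambda>c$, then $R(\lambda,u)=1$ by continuity. Choose $t$ with $\psi_t(\lambda)=u$. Then $\psi_t(c)<U$ and $r_t(\lambda)=1$, so $l_t=\lambda$ by Lemma~\ref{lem:char}.

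If $\lambda=c$, then $R(v,u)\ge1$ for all $v\in(c,u]$ by Lemma~\ref{lem:cross}(a). As $f$ is bounded near $c$, we would have $R(v,u)\to0$ as $v\downarrow c$ if $c>0$ or $\alpha=0$. Hence $c=0$ and $\alpha>0$. Take $t=u$, so that $\psi_t(0)=u$. For $x\in(0,L)$, apply Lemma~\ref{lem:cross}(b) to the ranges $(\min\{x,u\},u)$ and $(x,\psi_t(x))$. It gives $r_t(x)>1$, and so $l_t=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Let $t<t'$, with optimal ranges $(l,u)$ and $(l',u')$. If $(l',u')=(c,U)$, then $l'\le l$ and $u'\ge u$ trivially. Otherwise $\psi_t(c)\le\psi_{t'}(c)<U$, and both ranges are given by the second case of Lemma~\ref{lem:char}.

Suppose $u'<u$. Then $\psi_t(l')\le u'<\psi_t(l)$, so $c\le l'<l$ and $R(l,u)=1$. For $x$ slightly above $l'$ we have $x<l$, $\psi_{t'}(x)<u$ and $r_{t'}(x)>1$. Lemma~\ref{lem:cross}(b) gives $R(l,u)>1$, a contradiction.

Suppose $l'>l$. Then $R(l',u')=1$ and $u'\ge\psi_t(l')>u$. For $x$ slightly above $l$ we have $x<l'$, $\psi_t(x)<u'$ and $r_t(x)>1$. Lemma~\ref{lem:cross}(b) gives $R(l',u')>1$, again a contradiction.

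This proves the monotonicity of the two prices, and hence of $\CS$ and $\TS$. Producer surplus is monotone because the caps are nested. By Lemma~\ref{lem:frontier} and the case $t=\infty$, the top price takes every value in $[p^*,U]$. So consumer surplus takes every value in $[0,\CS(p^*)]$.

Finally, assume the hypothesis of Lemma~\ref{lem:cross}(c), and suppose $u_t=u_{t'}=u<U$ with $t<t'$. The top price is then constant on $[t,t']$, so we may assume $t>0$. Then $c\le l_{t'}<l_t<u$, and $R(l_t,u)=1$. Pick $v\in(l_{t'},l_t)$. By Lemma~\ref{lem:cross}(c), $R(v,u)<1$, and by continuity $R(v,u'')<1$ for some $u''>u$. For $x$ slightly above $l_{t'}$ we have $x<v$, $\psi_{t'}(x)<u''$ and $r_{t'}(x)>1$. This contradicts Lemma~\ref{lem:cross}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

An arbitrary cap has no slope, so we use the monopoly's choice in one market to bound the cap locally. We then build a second market whose demand ends just above $u$. In that market only the local bound matters.

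\begin{lemma}\label{lem:test}
Let $\alpha\in(0,2]$. Let $(l,u)$ be an optimal range under a cap $K$ in some market $(F,c)$, with $l<u<U$, and let $0\le c'\le l$. Suppose that
\begin{equation}\label{eq:hyp}
\limsup_{v\downarrow l}\ \frac{(v-c)f(v)}{S(u)\,\sigma_\alpha\!\left(\frac{v-c'}{u-c'}\right)}<1 .
\end{equation}
Then there is $G\in\cF_\alpha$ with bounded support such that, in the market $(G,c')$, every optimal range under $K$ has top price strictly below the monopoly price. In particular, no instrument that includes $K$ is consumer-monotone on $(G,c')$.
\end{lemma}

\begin{proof}
Fix $\theta<1$ larger than the left side of \eqref{eq:hyp}. Let $\eta>0$ be small and put $s=u+\eta<U$. All $o(1)$ terms refer to $\eta\downarrow0$.

\emph{Step 1: the distribution.} With $x_+=\max\{x,0\}$, define
\[
\mu(v)=(v-c')+\alpha(s-v)+\Lambda(c'-v)_+^3-\Lambda(v-s)_+^3 .
\]
For $\Lambda$ large enough, depending on $\eta$, the function $\mu$ is positive on $[0,s]$ and has its first zero $U_G$ in $(s,s+\eta^2)$. Let $G$ have survival function $S_G(v)=\exp(-\int_0^v1/\mu)$ and density $g=S_G/\mu$ on $[0,U_G)$. Since $\mu$ is Lipschitz near $U_G$, the integral diverges there, so $G$ is a distribution with support $[0,U_G]$. Its virtual value is
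\[
v-\mu(v)=c'+\alpha(v-s)-\Lambda(c'-v)_+^3+\Lambda(v-s)_+^3 .
\]
Hence $G\in\cF_\alpha$, and its monopoly price at cost $c'$ is $s$.

On $[c',s]$ we have $\mu(v)=(s-c')\,m\bigl(\frac{v-c'}{s-c'}\bigr)$. By \eqref{eq:sigma}, uniformly for $v\in(c',u]$,
\begin{equation}\label{eq:g}
\frac{(v-c')g(v)}{S_G(s)}=\sigma\!\left(\frac{v-c'}{s-c'}\right)=(1+o(1))\,\sigma\!\left(\frac{v-c'}{u-c'}\right).
\end{equation}
The uniformity holds because $\sigma(z)/z$ extends to a positive continuous function on $[0,1]$ when $\alpha>0$. Also $\mu\ge u-c'$ on $[u,s]$, so $S_G(u)=(1+o(1))S_G(s)$.

\emph{Step 2: what the choice in $(F,c)$ reveals.} Define $l_\eta>l$ by
\[
\int_l^{l_\eta}(v-c)f(v)\dd v=\int_u^sS(v)\dd v .
\]
For small $\eta$ this exists and is below $u$, and $l_\eta\downarrow l$. We claim that every $(l',u')\in K$ with $u'\ge s$ has $l'\ge l_\eta$. Otherwise its subrange $(\max\{l',l\},s)$ belongs to $K$. By \eqref{eq:diff}, that subrange earns more than $(l,u)$ in $(F,c)$, contradicting optimality.

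\emph{Step 3: the choice in $(G,c')$.} By \eqref{eq:g} and the choice of $\theta$,
\[
\int_l^{l_\eta}(v-c')g(v)\dd v\ \ge\ (1-o(1))\frac{S_G(s)}{\theta S(u)}\int_u^sS(v)\dd v=(1-o(1))\frac{\eta\,S_G(s)}{\theta}.
\]
On the other hand,
\[
\int_u^{U_G}S_G(v)\dd v\le(\eta+\eta^2)S_G(u)=(1+o(1))\,\eta\,S_G(s).
\]
Fix $\eta$ so small that the first integral exceeds the second. By Step 2 and \eqref{eq:diff}, in the market $(G,c')$ every range of $K$ with top price at least $s$ earns strictly less than $(l,u)$. So every optimal range has top price below $s$. It therefore yields strictly more consumer surplus than uniform pricing, which is the outcome under the strictest cap of any instrument.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
If $u=U$, take $t'=\infty$. If $l=u$, then $u=p^*$, since every uniform price is allowed, and we take $t'=0$. Assume now that $l<u<U$. We claim that
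\begin{equation}\label{eq:claim}
R(v,u)\ge1\qquad\text{for all }v\in(l,u].
\end{equation}
If not, Lemma~\ref{lem:cross}(a) gives $\limsup_{v\downarrow l}R(v,u)<1$. When $\alpha>0$, this is \eqref{eq:hyp} with $c'=0$. Lemma~\ref{lem:test} then contradicts the monotonicity of $(K_t)$ on the zero-cost markets.

When $\alpha=0$, we have $c=0$. Let $f(l)$ denote the right limit of $f$ at $l$, which is finite by Proposition~\ref{prop:shape}. The inequality above reads $l^2f(l)/(uS(u))<1$. For $\beta>0$ let $\rho_\beta$ be the continuous extension of $\sigma_\beta(z)/z$ to $[0,1]$. With $\beta$ in place of $\alpha$ and $c'=0$, the left side of \eqref{eq:hyp} equals
\[
\frac{uf(l)}{S(u)\,\rho_\beta(l/u)} .
\]
As $\beta\downarrow0$, monotone convergence in \eqref{eq:sigma} gives $\rho_\beta(l/u)\to(u/l)^2$, which is $\infty$ if $l=0$. So \eqref{eq:hyp} holds for some small $\beta>0$. Since $\cF_\beta\subseteq\cF_0$, Lemma~\ref{lem:test} again gives a contradiction. This proves \eqref{eq:claim}.

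By \eqref{eq:claim} and Lemma~\ref{lem:cross}(b), we have $u\ge p^*$ and $\lambda(u)\le l$. Lemma~\ref{lem:frontier} provides $t'$ with $(l_{t'},u_{t'})=(\lambda(u),u)$. A consumer with value $v$ obtains $(v-u)_+$ in both outcomes, and $\PS$ and $\TS$ are decreasing in the bottom price.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gain}}

\begin{proof}
\emph{Strict improvement.} In case (i), $u<U$ implies $u=l+\epsilon$. Shifting both prices up changes profit at the rate $S(u)-(l-c)f(l)$. This rate is positive at $l=c$, so $l>c$ and $(l-c)f(l)=S(u)$. Hence $R(l,u)=1/\sigma_\alpha(l/u)>1$. Also $(l-c)h(l)=S(u)/S(l)<1$, so $l<p^*$.

In case (ii), the cap is $K^0_{\gamma-1}$ and $(F,0)\in\cM_0$. Theorem~\ref{thm:mono} gives $l\le p^*\le u$, and so $l=u/\gamma>0$. Lemma~\ref{lem:char} gives $lf(l)=\sigma_0(l/u)S(u)$. Hence $R(l,u)=\sigma_0(l/u)/\sigma_\alpha(l/u)>1$.

In both cases $u\ge p^*$ by Lemma~\ref{lem:cross}(b), and $\lambda(u)<l$ by continuity. By Lemma~\ref{lem:frontier}, $K^\alpha$ attains the range $(\lambda(u),u)$, which earns strictly more than $(l,u)$.

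\emph{Upper bound.} Put $E(z)=\exp(\int_z^1 1/m)$. Then $(mE)'=-\alpha E$, so
\[
\int_0^1E(z)\dd z=\frac{\alpha E(0)-1}{\alpha}=\Gamma(\alpha)>1 .
\]
For $c<v\le p^*$, write $z=(v-c)/(p^*-c)$. From $w(v)\le c-\alpha(p^*-v)$ we get $1/h(v)\ge(p^*-c)m(z)$, and therefore $S(v)\le S(p^*)E(z)$. Using $l\le p^*\le u$,
\[
\PS(\lambda(u),u)\le\int_c^uS\le\Gamma(\alpha)(p^*-c)S(p^*)+\int_{p^*}^uS
\le\Gamma(\alpha)\PS(p^*,u)\le\Gamma(\alpha)\PS(l,u).
\]

\emph{Tightness.} Take the market $(F_\alpha,0)$ of Section~\ref{sec:examples}, in which $p^*=1$. Equation \eqref{eq:R} gives $R(v,1)=1$ for all $v\in(0,1]$. By Lemma~\ref{lem:cross}(b), $\lambda(u)=0$ for all $u\in[1,U)$. The proof of Lemma~\ref{lem:frontier} shows that $(0,u)$ is the optimal range at $t=u$.

Let $\epsilon\downarrow0$ or $\gamma\downarrow1$. Ranges with top price $U$ are either infeasible or earn a profit tending to zero, so eventually $u<U$. Then $l\le1\le u$ forces $(l,u)\to(1,1)$. The ratio $\PS(0,u)/\PS(l,u)$ thus tends to
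\[
\frac{1}{S(1)}\int_0^1S=\int_0^1E=\Gamma(\alpha).
\]
No other level of $K^\alpha$ with top price $u$ earns more than $\PS(0,u)$, and for $u>1$ this level is the only one, by Lemmas~\ref{lem:cross}(b) and~\ref{lem:char}. Since $l<1$ in case (i) and $(l,u)$ has $R(l,u)>1$ with $R(\cdot,1)\equiv1$, we do have $u>1$ in both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}

\begin{proof}
For $\alpha\ge1$, the instrument $K^\alpha$ works by Proposition~\ref{prop:cap} and Theorem~\ref{thm:mono}.

Let $\alpha<1$, and let $(K_t)$ be any gradual instrument. Because the classes are nested, we may assume $\alpha>0$. By \eqref{eq:elast}, $\sigma'(1)=\alpha-1<0$. So we can fix $z\in(0,1)$ with $\sigma(z)>1$.

Choose $p\in(c_1,c_2)$, and consider the auxiliary market with $F$ uniform on $[0,2p]$ and zero cost. Its monopoly price is $p$. For $t>0$ let $(a_t,b_t)$ be an optimal range under $K_t$. The cap contains some $(p,u)$ with $u>p$, which beats every uniform price, so $a_t<b_t$. Any limit point of $(a_t,b_t)$ as $t\downarrow0$ lies in $\bigcap_{t>0}K_t=K_0$ and earns at least $\PS(p,p)$. Hence $(a_t,b_t)\to(p,p)$.

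Put $c'_t=a_t-\frac{z}{1-z}(b_t-a_t)$, so that $(a_t-c'_t)/(b_t-c'_t)=z$. As $t\downarrow0$,
\[
c_t'\to p,\qquad \frac{a_tf(a_t)}{S(b_t)}=\frac{a_t}{2p-b_t}\to1<\sigma(z).
\]
For small $t$ we therefore have $c'_t\in(c_1,c_2)$ and $b_t<2p$, and \eqref{eq:hyp} holds for the range $(a_t,b_t)$ with $c'=c'_t$. Lemma~\ref{lem:test} gives $G\in\cF_\alpha$ such that the instrument is not consumer-monotone on $(G,c'_t)$.
\end{proof}

\end{document}
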